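# Exponential stability of switched systems with sector nonlinearities and time-varying delay: the role of negative slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study switched systems with a bounded, arbitrarily varying delay and diagonal nonlinearities $\psi_i$ in sectors $[\delta_i,\beta_i]$, $\delta_i>0$. Under the linear inequalities of Son and Ngoc, solutions decay at a rate at least $c/\prod_i(1+L_i)$, where $-L_i\le 0$ bounds the slope of $\psi_i$ from below. If the inequalities hold only mode by mode, an average dwell time of order $\prod_i(1+L_i)$ suffices. Neither order can be improved. The first is attained by every such positive system with entrywise positive delay matrices and a sufficiently wide sector. The second is attained by suitable two-mode systems in every dimension $n\ge2$. A stronger set of linear inequalities gives a rate independent of the slopes. For positive systems without switching, it is also necessary for absolute exponential stability, even under periodic sampling.

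## 1. Introduction

Systems that are linear combinations of scalar sector nonlinearities have been a basic model of absolute stability theory since the work of Persidskii [1], see also [2]. Their switched versions were treated in [3, 4]. Lyapunov–Krasovskii conditions for the delayed case can be found in [5, 6, 7], and delay-dependent matrix inequalities in [8]. This paper concerns the system

$$\dot x(t)=P_{\sigma(t)}\psi(x(t))+B_{\sigma(t)}\psi\big(x(t-d(t))\big),\qquad 0\le d(t)\le h.\tag{1}$$

For constant delay, Son and Ngoc [9, Theorem 4 and Remark 6] proposed as a test for absolute exponential stability the existence of $\zeta\gg0$ with

$$(\mathcal M(P_k)+|B_k|)\zeta\ll0\quad\text{for all modes }k.\tag{2}$$

Exponential decay requires a positive lower sector bound, as $\dot x=-x^3/(1+x^2)$ shows (cf. [10, Remark 3]). We impose such a bound throughout, although the arXiv version of [9] does not. For sectors $[\delta_i,\beta_i]$, one positive mode and constant delay, Son and Hong [10, Corollary 3 and Remark 1] showed that Hurwitz stability of $PD_\delta+BD_\beta$ is sufficient and that of $P+B$ is necessary. They named time-varying delays and switching as directions for further work.

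The general theorems of [9] allow time-varying delays at no extra cost. Positive linear systems and cooperative systems homogeneous of degree one are likewise insensitive to bounded variations of the delay [11, 12]. It is therefore natural to ask: *what decay does (2) guarantee when the delay varies?*

The purpose of this paper is to answer this question. The answer involves a quantity that the sector does not control, namely how steeply the nonlinearities may decrease. If $\psi_i'\ge-L_i$, then (2) guarantees a rate of order $1/\prod_i(1+L_i)$. This order is exact for positive systems with $B_k\gg0$ in wide sectors. For a Lipschitz constant $L$, the worst rate of these systems is thus of order $L^{-n}$, whereas for constant delays the rate is bounded below independently of $L$. We obtain the corresponding order for the average dwell time (ADT), together with two-mode examples that no dwell time stabilizes. Finally, for one positive mode and varying delay, we prove that the Son–Hong condition is necessary and sufficient for absolute exponential stability.

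Section 2 contains the stability theorems. Section 3 shows that their orders are sharp. Section 4 proves the necessary and sufficient criterion by means of sampled-data systems. Section 5 gives two examples and Section 6 concludes.

We use the following notation. We write $\underline n=\{1,\dots,n\}$ and $\mathbf 1=(1,\dots,1)^\top$. The relations $\ge$, $\gg$ (strict) and the modulus $|\cdot|$ are entrywise. The norm on $\mathbb R^n$ is the maximum norm, and $\|x_t\|=\max_{t-h\le s\le t}\|x(s)\|$. For a vector $v$, $D_v=\operatorname{diag}(v_1,\dots,v_n)$. The Metzler matrix $\mathcal M(A)$ is obtained from $A$ by taking moduli off the diagonal, and $\mu(A)$ is the spectral abscissa. A Metzler matrix $A$ has a nonnegative eigenvector for $\mu(A)$, and it is Hurwitz if and only if $A\xi\ll0$ for some $\xi\gg0$ [14]. Differential inequalities hold almost everywhere.

## 2. Main results

Consider (1) with $P_k,B_k\in\mathbb R^{n\times n}$, $k\in\underline N$, and a fixed $h>0$. A *delay* is any measurable function $d:\mathbb R_+\to[0,h]$. Let $\Sigma_+$ be the set of right-continuous switching signals with finitely many switches on bounded intervals. Its subset $\Sigma_{\tau_a,N_0}$ consists of the signals whose number of switches on $(0,t]$ satisfies $N_\sigma(0,t)\le N_0+t/\tau_a$ for all $t$.

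Given $0\ll\delta\le\beta$, let $K[\delta,\beta]$ be the class of locally Lipschitz maps $\psi(x)=(\psi_1(x_1),\dots,\psi_n(x_n))^\top$ with

$$\delta_iv^2\le v\psi_i(v)\le\beta_iv^2,\qquad v\in\mathbb R,\ i\in\underline n.\tag{3}$$

For $L\in\mathbb R^n_+$, let $K_L[\delta,\beta]$ be the subclass in which $\psi_i'\ge-L_i$, and put

$$\Lambda(L)=\prod_{i=1}^n(1+L_i).\tag{4}$$

Positive slopes are not restricted, and $L=0$ gives the monotone nonlinearities. We write $\underline\delta=\min_i\delta_i$, $\bar\beta=\max_i\beta_i$ and $\kappa=\bar\beta/\underline\delta$. Every continuous initial function $\varphi$ on $[-h,0]$ determines a unique global solution [15].

**Definition 1.** For given $\psi$ and $d$, system (1) is *globally exponentially stable* (GES) over $\Sigma\subset\Sigma_+$ if there are $M,\alpha>0$ with $\|x(t)\|\le Me^{-\alpha t}\|\varphi\|$ for all $t\ge0$, all $\varphi$ and all $\sigma\in\Sigma$. It is *absolutely exponentially stable* (AES) over $\Sigma$ if the same $M,\alpha$ serve for all $\psi\in K[\delta,\beta]$ and all delays.

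We shall use three assumptions.

**(A1)** There is $\zeta\gg0$ satisfying (2).

**(A1\*)** For each $k\in\underline N$ there is $\zeta_k\gg0$ with $(\mathcal M(P_k)+|B_k|)\zeta_k\ll0$.

**(A2)** There is $\xi\gg0$ with
$$(\mathcal M(P_k)D_\delta+|B_k|D_\beta)\xi\ll0,\qquad k\in\underline N.\tag{5}$$

The substitution $x=D_\zeta\tilde x$ replaces $\psi$ by $D_\zeta^{-1}\psi(D_\zeta\,\cdot)$ and preserves both $K[\delta,\beta]$ and $K_L[\delta,\beta]$. Under (A1) we may therefore assume $\zeta=\mathbf 1$. Then the numbers $a_{k,i}=-p_{k,ii}$ lie in an interval $[\underline a,\bar a]\subset(0,\infty)$, and for some $\rho\in(0,1)$

$$\sum_{j\ne i}|p_{k,ij}|+\sum_j|b_{k,ij}|\le\rho\,a_{k,i}.\tag{6}$$

With $y(t)=\psi(x(t))$ and $a_i(t)=a_{\sigma(t),i}$, this gives

$$\frac d{dt}|x_i(t)|\le a_i(t)\big(\rho\|y_t\|-|y_i(t)|\big).\tag{7}$$

**Lemma 1.** *Assume (6) and $\psi\in K[\delta,\beta]$. Then $\|y_t\|\le\bar\beta\|x_s\|$ and $\|x_t\|\le\kappa\|x_s\|$ for $t\ge s\ge0$.*

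*Proof.* Let $m>\bar\beta\|x_s\|$, and suppose that $t^*>s$ is the first time at which $|y_i(t^*)|=m$ for some $i$. By (7), on some interval $[t',t^*]$ with $s<t'<t^*$ the function $x_i$ keeps its sign and $|x_i|$ strictly decreases. Also $|x_i(t^*)|\ge m/\bar\beta>|x_i(s)|$. Hence $x_i(t^*)$ lies strictly between $x_i(s)$ and $x_i(t')$. So $x_i$ already took this value in $(s,t')$, contrary to the choice of $t^*$. This proves the first estimate, and the second follows from (3). $\square$

**Theorem 1.** *Assume (A1). There are $M,c>0$, depending only on the matrices and on $\delta,\beta,h$, such that for all $L\in\mathbb R_+^n$, $\psi\in K_L[\delta,\beta]$, $\sigma\in\Sigma_+$ and all delays, the solutions of (1) satisfy*

$$\|x_t\|\le M\exp\Big(-\frac{c\,(t-s)}{\Lambda(L)}\Big)\|x_s\|,\qquad t\ge s\ge0.\tag{8}$$

*Proof.* We assume (6) and bound the time needed to halve $\|x_s\|$. By a time shift and the scaling $\psi\mapsto\psi(R\,\cdot)/R$, we may take $s=0$ and $\|x_0\|=1$. Put

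$$m_*=\frac{\underline\delta}{2\kappa},\qquad\varepsilon=\frac{(1-\rho)m_*}4,\qquad T_0=h+\frac2{\underline a}.$$

The function $F_i(v)=\psi_i(v)+(2L_i+1)v$ satisfies $F_i'\ge1+|\psi_i'|$. It is therefore increasing, and

$$|v-v'|+|\psi_i(v)-\psi_i(v')|\le|F_i(v)-F_i(v')|.\tag{9}$$

Define $Z(t)=\big(F_1(x_1(t)),\dots,F_n(x_n(t)),\|y_t\|\big)\in\mathbb R^{n+1}$, and suppose that $\|y_t\|>m_*$ on $[0,T]$. We claim that $Z$ does not return close to an earlier value:

$$\|Z(t_1)-Z(t_2)\|>\varepsilon\quad\text{whenever }t_1\ge0,\ \ t_1+T_0\le t_2\le T.\tag{10}$$

Suppose that (10) fails for some $t_1,t_2$, and let $m>m_*$ be the maximum of $\|y(t)\|$ on $[t_1-h,t_2]$. Either it is attained in $[t_1,t_2]$, or $m=\|y_{t_1}\|\le\|y_{t_2}\|+\varepsilon$. Since $t_2-h\ge t_1$, in both cases $|y_i(t^*)|\ge m-\varepsilon$ for some $i$ and some $t^*\in[t_1,t_2]$. We treat the case $v^*:=x_i(t^*)>0$, the other being symmetric.

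Let $I$ be the open interval $\{v:|F_i(v)-F_i(v^*)|<2\varepsilon\}$. By (9), $\psi_i\ge m-3\varepsilon>0$ on $I$. Thus (7) yields

$$\dot x_i(t)\le a_i(t)\big(3\varepsilon-(1-\rho)m\big)\le-\underline a\varepsilon\quad\text{if }t\in[t_1,t_2],\ x_i(t)\in I.\tag{11}$$

So during $[t_1,t_2]$ the function $x_i$ cannot cross any subinterval of $I$ upwards. In particular $x_i(t_1)\ge v^*\ge x_i(t_2)$. As $F_i(x_i(t_1))-F_i(x_i(t_2))\le\varepsilon$, both $x_i(t_1)$ and $x_i(t_2)$ lie in $I$. The same observation now shows that $x_i(t_2)\le x_i(t)\le x_i(t_1)$ throughout $[t_1,t_2]$. Integrating (11) and using (9), we get

$$\underline a\varepsilon T_0\le x_i(t_1)-x_i(t_2)\le\varepsilon.$$

This contradicts the choice of $T_0$ and proves (10).

By Lemma 1, $|F_i(x_i(t))|\le(\bar\beta+2\kappa)(1+L_i)$ and $\|y_t\|\le\bar\beta$. Hence the range of $Z$ is covered by at most $C_1\Lambda(L)$ cubes of side $\varepsilon$, where $C_1$ depends only on $n,\bar\beta,\kappa,\varepsilon$. By (10), no cube contains $Z(jT_0)$ for two different integers $j\in[0,T/T_0]$. Therefore $T<T_L:=C_1T_0\Lambda(L)$.

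Consequently $\|y_{t'}\|\le m_*$ for some $t'\le T_L$. Then $\|x_{t'}\|\le1/(2\kappa)$, and Lemma 1 gives $\|x_{T_L}\|\le1/2$. Iterating, we obtain $\|x_t\|\le2\kappa\,2^{-(t-s)/T_L}\|x_s\|$. $\square$

A solution only sees $\psi$ on the bounded cube supplied by Lemma 1. On that cube, every $\psi\in K[\delta,\beta]$ agrees with a member of some $K_L[\delta,\beta]$. This gives the following consequence.

**Corollary 1.** *Under (A1), the zero solution of (1) is globally asymptotically stable for every $\psi\in K[\delta,\beta]$, every $\sigma\in\Sigma_+$ and every delay.*

**Corollary 2.** *Assume (A1\*). There is $C>0$, independent of $L$, such that (1) is GES over $\Sigma_{\tau_a,N_0}$ whenever $\tau_a>C\Lambda(L)$ and $N_0\ge0$, uniformly in $\psi\in K_L[\delta,\beta]$ and in the delay.*

*Proof.* We use the standard argument of [13]. Apply Theorem 1 to each mode, with common constants $M>1$ and $c$. Then $\|x_t\|\le M^{N_\sigma(0,t)+1}e^{-ct/\Lambda(L)}\|\varphi\|$, so $C=(\ln M)/c$ will do. $\square$

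Under (A2) the dependence on the slopes disappears.

**Theorem 2.** *If (A2) holds, then (1) is AES over $\Sigma_+$.*

*Proof.* Normalizing $\zeta=D_\delta\xi$ to $\mathbf 1$, we have for some $\rho\in(0,1)$

$$\sum_{j\ne i}|p_{k,ij}|+\sum_j|b_{k,ij}|\frac{\beta_j}{\delta_j}\le\rho\,a_{k,i}.\tag{12}$$

In particular, Lemma 1 applies. Put $c_0=\underline a(1-\rho)/2$ and choose an integer $p\ge1$ with $n\bar a\rho^{p+1}\le c_0$. Then

$$\sum_ia_iu_i^p\big(\rho\|u\|-u_i\big)\le-c_0\|u\|^{p+1}\quad\text{for }u\ge0,\ a_i\in[\underline a,\bar a].\tag{13}$$

Indeed, a term with $u_i=\|u\|$ is at most $-2c_0\|u\|^{p+1}$. A positive term has $u_i<\rho\|u\|$ and is at most $\bar a\rho^{p+1}\|u\|^{p+1}$.

Let $w(t)=\max_j\delta_j|x_j(t)|$, so that $w\le\|y\|$ and $|y_j|\le(\beta_j/\delta_j)w$. Suppose that $w\le m$ on $[t_1-h,t_2]$, where $m>0$ and $t_1\ge0$. Define

$$u_i(t)=\Big(\frac{|y_i(t)|}m-\rho\Big)_+,\qquad V(x)=\frac1m\sum_i\Big|\int_0^{x_i}\Big(\frac{|\psi_i(v)|}m-\rho\Big)_+^p\,dv\Big|.$$

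For $t\in[t_1,t_2]$ we have $|y_j(t)|\le m(1+\|u(t)\|)$ and $|y_j(t-d(t))|\le m\beta_j/\delta_j$. Where $u_i(t)>0$, (12) therefore gives, with $k=\sigma(t)$,

$$\frac1m\frac d{dt}|x_i|\le-a_i(\rho+u_i)+\sum_{j\ne i}|p_{k,ij}|(1+\|u\|)+\sum_j|b_{k,ij}|\frac{\beta_j}{\delta_j}\le a_i\big(\rho\|u\|-u_i\big).$$

By (13), $\frac d{dt}V(x(t))\le-c_0\|u(t)\|^{p+1}$. Since $0\le V(x(t))\le n\kappa^p/\underline\delta$ on $[t_1,t_2]$, it follows that

$$\int_{t_1}^{t_2}\Big(\frac{w(t)}m-\rho\Big)_+^{p+1}dt\le\frac{n\kappa^p}{c_0\underline\delta}.\tag{14}$$

Call the intervals $[(j-1)h,jh]$, $j=0,1,\dots$, *blocks*, and put $\theta=(1+\rho)/2$. On $[t_1,t_2]$ the function $w/m$ has Lipschitz constant at most $2\bar a\kappa\bar\beta$. Hence each block in $[t_1,t_2]$ on which $w$ somewhere exceeds $\theta m$ contributes at least a fixed positive amount to (14).

There is thus an integer $\ell_0$, depending only on the matrices and on $\delta,\beta,h$, with the following property. In any run of consecutive blocks on which $w\le m$, all but at most $\ell_0$ blocks satisfy $w\le\theta m$. Here the first block of the run is counted among the exceptions. In particular, a run of $(\ell_0+1)(\ell+1)-1$ blocks with $w\le m$ contains a run of $\ell$ blocks with $w\le\theta m$.

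By Lemma 1, $w\le\bar\beta\|x_0\|$ on all blocks. Choose an integer $\nu$ with $\theta^\nu\kappa^2\le1/2$ and apply the last statement $\nu$ times. We find a block with right endpoint $t'\le T:=2(\ell_0+1)^\nu h$ on which $w\le\theta^\nu\bar\beta\|x_0\|$. Then $\|x_{t'}\|\le\theta^\nu\kappa\|x_0\|$, and Lemma 1 gives $\|x_T\|\le\frac12\|x_0\|$. Since $T$ does not depend on $\psi,\sigma,d$ or $\varphi$, iteration completes the proof. $\square$

**Remark 1.** A componentwise comparison with a linear system would put the factor $\beta_j$ on every coupling term. In (5), the undelayed couplings carry only $\delta_j$. The proofs of Theorems 1 and 2 use the delayed term only through the bound $\sum_j|b_{k,ij}|\max_{[t-h,t]}|y_j|$. They therefore also cover terms $\int_{-h}^0d_\theta[\eta_k(t,\theta)]\psi(x(t+\theta))$ with kernels as in [9], provided the matrix of variations of $\eta_k(t,\cdot)$ is at most $|B_k|$.

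**Remark 2.** For *constant* $d\in[0,h]$, (A1) already gives a rate that is uniform over $K[\delta,\beta]$. This follows by using integrals of powers of the nonlinearities, a device from [3, 4] of which the function $V$ above is a truncated version.

Assume (6), and put $U(t)=\|y(t)\|$, $\theta=\sqrt\rho$, $c_0=\underline a(1-\theta)/2$ and $V=\sum_i\big|\int_0^{x_i}|\psi_i|^p\big|$. In (7) we may replace $\|y_t\|$ by $\max\{U(t),U(t-d)\}$. If $U(t)\ge\theta U(t-d)$, then (13) with $\theta$ in place of $\rho$ gives $\dot V\le-c_0U(t)^{p+1}$ for large $p$. Otherwise $\dot V+c_0U(t)^{p+1}\le(n\bar a+c_0)\theta^pU(t-d)^{p+1}$. So, for large $p$,

$$\dot V\le-c_0U(t)^{p+1}+\tfrac{c_0}4U(t-d)^{p+1}.$$

Both $V$ and $U^{p+1}$ are comparable to $\|x\|^{p+1}$, uniformly in $\psi$. Hence $W=V+\frac{c_0}2\int_{t-d}^te^{\alpha(s-t)}U(s)^{p+1}ds$ satisfies $\dot W\le-\alpha W$ for a small $\alpha>0$ independent of $\psi$.

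## 3. Sharpness for positive systems

In this section the $P_k$ are Metzler and $B_k\gg0$. Choose $a,b>0$ with $p_{k,ii}\ge-a$ and $b_{k,ij}\ge b$ for all indices. Solutions with nonnegative initial functions remain nonnegative and satisfy

$$\dot x_i(t)\ge-a\psi_i(x_i(t))+b\psi_j\big(x_j(t-d(t))\big),\qquad i,j\in\underline n.\tag{15}$$

**Definition 2.** The sector $[\delta,\beta]$ is *wide* for the system if there are numbers $0<g_n<\dots<g_1<G_1<\dots<G_n$ with $\delta_i\le g_i$, $G_i\le\beta_i$ and

$$bG_1>2ag_1,\qquad bg_i>2ag_{i+1},\qquad bG_{i+1}>2aG_i+\frac2h\quad(1\le i<n).\tag{16}$$

These numbers can be chosen one after another, starting from $g_n=\max_i\delta_i$. Thus, for given matrices, $\delta$ and $h$, the sector is wide as soon as all $\beta_i$ are large enough.

For $\psi\in K[g,G]$, we say that $\psi_i$ has $J_i\ge0$ *teeth* in $[r,2r]$ if there are points

$$r\le v_{i,0}<\hat v_{i,1}<v_{i,1}<\dots<\hat v_{i,J_i}<v_{i,J_i}\le2r$$

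with $\psi_i(v_{i,m})=g_iv_{i,m}$ (*valleys*) and $\psi_i(\hat v_{i,m})=G_i\hat v_{i,m}$ (*peaks*).

The next lemma makes the coordinates act as the digits of a counter. When a coordinate passes a peak, the delay holds that value and thereby resets all lower digits. Counters are a familiar source of lower bounds for iterative algorithms, see e.g. [16].

**Lemma 2.** *Assume (16). Let $\psi\in K[g,G]$, let $\psi_i$ have $J_i$ teeth in $[r,2r]$, $r>0$, and put $Q=\prod_i(1+J_i)$. Let $\sigma\in\Sigma_+$, and let $x$ be a nonnegative solution up to time $t_0$ with $x(t_0)\ge2r\mathbf 1$. Then the delay can be continued on an interval $[t_0,t_1)$ with $t_0+(Q-1)h\le t_1\le\infty$ so that $\|x(t)\|\ge r$ on this interval and, if $t_1<\infty$, $x(t_1)\ge r\mathbf 1$.*

*Proof.* For $q\in\prod_i\{0,\dots,J_i\}$, say that $x(s)$ *dominates* $q$ if $x_i(s)\ge v_{i,q_i}$ for all $i$. Initially $x(t_0)$ dominates $(J_1,\dots,J_n)$. Suppose that $x(s)$ dominates $q\ne0$, and let $l$ be the least index with $q_l>0$. We use (15) with $j=l$.

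First put $d=0$ until the first time $s'>s$ at which $x_l(s')=\hat v_{l,q_l}$. If there is no such time, then $x_l\ge r$ forever and we take $t_1=\infty$. On $[s,s']$ we have $\psi_l(x_l)\ge g_lr$. For $i>l$, the right side of (15) at a valley of $\psi_i$ is at least $(bg_l-2ag_i)r>0$, and it stays positive near the valley. Hence $x_i\ge v_{i,q_i}$ on $[s,s']$.

Next put $d(t)=t-s'$ on $[s',s'+h)$. The delayed term in (15) is now at least $bG_lr$. For $i\ge l$, the right side of (15) at a valley is at least $(bG_1-2ag_1)r>0$. Therefore $x_l\ge v_{l,q_l-1}$, and $x_i\ge v_{i,q_i}$ for $i>l$. For $i<l$ we have

$$\dot x_i\ge(bG_l-2aG_i)r>2r/h\quad\text{whenever }0\le x_i\le2r,$$

so $x_i(s'+h)\ge2r$.

Thus $x_l\ge r$ on $[s,s'+h]$, and $x(s'+h)$ dominates

$$(J_1,\dots,J_{l-1},\,q_l-1,\,q_{l+1},\dots,q_n).$$

This is the predecessor of $q$ in the positional system with bases $1+J_1,\dots,1+J_n$. It takes $Q-1$ such steps to reach $q=0$, and each lasts at least $h$. $\square$

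**Theorem 3.** *Let the $P_k$ be Metzler, let $B_k\gg0$, and let the sector be wide. There is $C>0$ such that for every $L\in\mathbb R^n_+$ some $\psi\in K_L[\delta,\beta]$, with $|\psi_i'|\le\bar\beta+L_i$, has the following property. For every $\sigma\in\Sigma_+$ there is a delay for which the solution with $\varphi\equiv2\cdot\mathbf 1$ satisfies*

$$\|x(t)\|\ge\exp\big(-Ct/\Lambda(L)\big),\qquad t\ge0.$$

*If (A1) also holds, the best decay rate valid over $K_L[\delta,\beta]$ and all delays thus lies between $c/\Lambda(L)$ and $C/\Lambda(L)$.*

*Proof.* Put $J_i=\lfloor L_i/(10G_n)\rfloor$, $\psi_i(0)=0$ and

$$\psi_i(v)=v\Big[g_i+(G_i-g_i)\sin^2\big(2\pi J_i\log_2|v|\big)\Big].\tag{17}$$

Since $2\pi/\ln2<10$, we have $-L_i\le\psi_i'\le G_n+L_i$. If $J_i\ge1$, each interval $[r,2r]$ contains at least $2J_i\ge J_i+1$ consecutive valleys. If $J_i=0$, every point is a valley. So $\psi_i$ has $J_i$ teeth in every $[r,2r]$. Moreover,

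$$Q=\prod_i(1+J_i)\ge(1+10G_n)^{-n}\Lambda(L).\tag{18}$$

If $Q\ge2$, apply Lemma 2 successively with $r=2^{-\nu}$, $\nu=0,1,\dots$, stopping if some stage lasts forever. Stage $\nu$ begins no earlier than $\nu Qh/2$, and during it $\|x(t)\|\ge2^{-\nu}\ge2^{-2t/(Qh)}$. If $Q=1$, then (15) gives $\|x(t)\|\ge e^{-aG_nt}$. In both cases the assertion follows from (18). $\square$

The same construction can keep the state from decaying while the switching signal waits. This shows that the order in Corollary 2 is sharp.

**Theorem 4.** *Let $n\ge2$, let $P_1$ be Metzler, $B_1\gg0$ and $P_1+B_1$ Hurwitz, and let the sector be wide for this mode. Put $S=\operatorname{diag}(\lambda,1,\dots,1)$, $P_2=SP_1S^{-1}$ and $B_2=SB_1S^{-1}$, so that (A1\*) holds. For all sufficiently large $\lambda$ the following statements hold.*

*(a) There is $c>0$ such that, for every $L\in\mathbb R_+^n$, system (1) has an unbounded solution for some $\psi\in K_L[\delta,\beta]$, some delay and some signal whose intervals of constancy all have length at least $c\Lambda(L)$.*

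*(b) For the fixed analytic nonlinearity*
$$\psi_i(v)=v\big[g_i+(G_i-g_i)\sin^2v\big],\qquad i\in\underline n,\tag{19}$$
*and every $\tau>0$, there is an unbounded solution for some delay and some signal whose intervals of constancy all have length at least $\tau$.*

*Proof.* Use (17) for (a) and (19) for (b). Suppose a nonnegative solution satisfies $\|x(t_0)\|\ge R>0$. Activate mode 1 and put $d(t)=t-t_0$ on $[t_0,t_0+h)$. By (15), $\dot x_i\ge-aG_nx_i+bg_nR$, whence

$$x(t_0+h)\ge2\gamma R\mathbf 1,\qquad\gamma:=\frac{bg_n}{2aG_n}\big(1-e^{-aG_nh}\big).$$

Apply Lemma 2 with $r=\gamma R$. Its final time $t_1$ is finite by Corollary 1 for mode 1. Thus $x(t_1)\ge\gamma R\mathbf 1$ and $t_1-t_0\ge Qh$.

Now activate mode 2. The function $\tilde x=S^{-1}x$ solves the equation of mode 1 with the nonlinearity $\tilde\psi=S^{-1}\psi(S\,\cdot)\in K[g,G]$, and $\|\tilde x(t_1)\|\ge x_2(t_1)\ge\gamma R$. Repeating the construction, we reach a time $t_2$ with $\tilde x(t_2)\ge\gamma^2R\mathbf 1$. If $\lambda\ge\max\{1,2\gamma^{-2}\}$, then

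$$\|x(t_2)\|\ge\lambda\gamma^2R\ge2R.$$

Iteration produces an unbounded solution.

In case (a), both $\psi_i$ and $\tilde\psi_i$ have $J_i$ teeth in every $[r,2r]$, so (18) bounds all dwell times from below. In case (b), both have at least $\lfloor r/\pi\rfloor-1$ teeth in $[r,2r]$ for $r\ge\pi$. Every value of $r$ used is at least $\min\{\gamma,\gamma^2\}$ times the initial $R$. All dwell times therefore exceed $\tau$ if the initial $R$ is large. $\square$

**Remark 3.** The delays constructed above have jumps. However, if $d_\nu\to d$ almost everywhere, then by Gronwall's inequality the solutions converge uniformly on bounded intervals. An exponential estimate that is uniform over continuous delays therefore holds for all delays. So the orders of the uniform estimates in Theorem 1 and Corollary 2 cannot be improved by requiring $d$ to be continuous.

## 4. Application to positive systems with sampling

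We now show that (A2) is exact for a single positive mode. No assumption is made on the width of the sector or on the zero pattern of the matrices. It suffices to test the delay $d(t)=t-h\lfloor t/h\rfloor$, that is, the sampled-data system

$$\dot x(t)=P\psi(x(t))+B\psi(x(jh)),\qquad t\in[jh,(j+1)h),\quad j=0,1,\dots\tag{20}$$

**Theorem 5.** *Let $N=1$, let $P$ be Metzler and $B\ge0$. For every $h>0$ the following are equivalent.*

*(i) System (1) is AES.*

*(ii) For each $\psi\in K[\delta,\beta]$, system (20) is GES, with constants that may depend on $\psi$.*

*(iii) The matrix $PD_\delta+BD_\beta$ is Hurwitz.*

*Proof.* Theorem 2 gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is clear. Assume that (iii) fails.

If $(P+B)D_\delta$ is not Hurwitz, take $\psi(x)=D_\delta x$ and a nonzero $v\ge0$ with $(P+B)D_\delta v\ge0$. By positivity, the solution of (20) starting at $v$ satisfies $x(t)\ge v$, so (ii) fails. From now on, let $(P+B)D_\delta$ be Hurwitz, and fix $\alpha>0$.

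*Step 1: a slow linear solution.* By continuity of $\mu$, there is $\eta$ with $\delta\le\eta\le\beta$ such that $A=PD_\delta+BD_\eta$ satisfies $-\alpha<\mu(A)<0$. Choose $\xi\gg0$ with $A\xi\ll0$, and let

$$\dot z(t)=PD_\delta z(t)+BD_\eta z(jh),\quad t\in[jh,(j+1)h),\qquad z(0)=\xi.$$

On each sampling interval, $\dot z(t)=e^{PD_\delta(t-jh)}\dot z(jh+)$. At its right endpoint, $\dot z$ jumps by $BD_\eta[z((j+1)h)-z(jh)]$. Since $\dot z(0+)=A\xi\ll0$, induction shows that all one-sided derivatives of $z$ are $\ll0$.

Hence $\dot z\ge Az$, so $z(t)\ge e^{At}\xi\gg0$ and $\|z(t)\|\ge e^{\mu(A)t}\min_i\xi_i$. We can therefore fix a positive multiple $T$ of $h$ with

$$\|z(T)\|>\alpha^{-1}e^{-\alpha T}\|\xi\|.\tag{21}$$

*Step 2: raising the gains near the sampling instants.* Put $\lambda_i=\eta_i/\delta_i$ and $\bar\lambda=\max_i\lambda_i$. Given a Lipschitz function $\lambda:[0,T]\to[1,\bar\lambda]$, let $\gamma_i(t)=\min\{\lambda(t)\delta_i,\eta_i\}$ and define $x$ by

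$$\dot x(t)=PD_{\gamma(t)}x(t)+BD_\eta x(jh),\quad t\in[jh,(j+1)h),\qquad x(0)=\xi.$$

By Gronwall's inequality, $x\to z$ uniformly on $[0,T]$ as the measure of $\{\lambda>1\}$ tends to zero. So there are $\varepsilon_0,c_1,c_2>0$ with the following property. Whenever this measure is less than $\varepsilon_0$, we have $x\gg0$, inequality (21) holds for $x$, and on all sampling intervals in $[0,T]$

$$\|\dot x(t)\|\le c_2,\qquad PD_\delta x(t)+BD_\eta x(jh)\le-c_1\mathbf 1.\tag{22}$$

In particular $PD_\delta x\ll0$. If $\lambda(t)\le\lambda_i$, then $\gamma_i=\lambda\delta_i$, while $\gamma\le\lambda\delta$. Since $P$ is Metzler, $(PD_\gamma x)_i\le\lambda(PD_\delta x)_i\le(PD_\delta x)_i$. Thus

$$\dot x_i(t)\le-c_1\quad\text{whenever }\lambda(t)\le\lambda_i.\tag{23}$$

*Step 3: making each gain a function of its own coordinate.* Take $\lambda(t)=\phi(\operatorname{dist}(t,h\mathbb Z))$, where $\phi$ is Lipschitz and nonincreasing, $\phi(0)=\bar\lambda$, and $\phi=1$ on $[\varepsilon,\infty)$. Here $\varepsilon<h/2$ is small enough for Step 2. We also require that, for each $i$,

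$$\phi=\lambda_i\ \text{ on an interval }[s_i,s_i']\subset(0,\varepsilon),\qquad s_i'=(1+2c_2/c_1)s_i.$$

This is achieved by choosing disjoint intervals for distinct values of $\lambda_i$, with larger values closer to $0$.

On the *window* $|t-jh|\le s_i'$ we have $\gamma_i=\eta_i$. Outside the *cores* $|t-jh|\le s_i$, inequality (23) applies. The variation of $x_i$ on a core is at most $2c_2s_i$. On each of the two remaining parts of the window, $x_i$ decreases by at least $c_1(s_i'-s_i)=2c_2s_i$. Hence, on the window,

$$x_i(jh+s_i')\le x_i(t)\le x_i(jh-s_i').$$

For the half-windows at $0$ and $T$, only the left and the right inequality, respectively, is asserted.

The range $x_i([0,T])$ thus splits into finitely many consecutive intervals that share only endpoints. They are alternately images of windows, on which $\gamma_i=\eta_i$, and images of the gaps between windows, on which $x_i$ has a Lipschitz inverse. It follows that $\gamma_i(t)=\Gamma_i(x_i(t))$ for a Lipschitz function $\Gamma_i:x_i([0,T])\to[\delta_i,\beta_i]$. Since $\gamma(jh)=\eta$, the function $x$ solves (20) on $[0,T]$ with $\psi_i(v)=v\Gamma_i(v)$.

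*Step 4: a single nonlinearity.* Carry out this construction for $\alpha=1/m$, $m=1,2,\dots$. Multiply the $m$-th solution by $R_m>0$ and replace its $\Gamma_i$ by $\Gamma_i(\cdot/R_m)$. The ranges are compact subintervals of $(0,\infty)$. So, if $R_m$ grows fast enough, for each $i$ they are disjoint and tend to infinity.

Join the pieces of $\Gamma_i$ by linear interpolation, and extend by a constant to the left. This defines one $\psi\in K[\delta,\beta]$ for which (20) has, for every $m$, a solution with

$$\|x(T_m)\|>m\,e^{-T_m/m}\|x(0)\|$$

at some time $T_m$. Taking constant initial functions, we see that (ii) fails. $\square$

Call the modes *row-independent* if, for all $k_1,\dots,k_n\in\underline N$, the pair of matrices whose $i$-th rows are those of $(P_{k_i},B_{k_i})$ is again a mode. This is the case when each equation has its own switch.

**Corollary 3.** *Let the $P_k$ be Metzler, let $B_k\ge0$, and let the modes be row-independent. Then (1) is AES over $\Sigma_+$ if and only if (A2) holds.*

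*Proof.* Sufficiency is Theorem 2. Conversely, Theorem 5 shows that each $A_k=P_kD_\delta+B_kD_\beta$ is Hurwitz. By the theorem of Knorn, Mason and Shorten [17], in transposed form, finitely many Metzler matrices admit a common $\xi\gg0$ with $A_k\xi\ll0$ if and only if every matrix whose $i$-th row is the $i$-th row of some $A_{k_i}$ is Hurwitz. Here each such matrix is itself one of the $A_k$. $\square$

## 5. Illustrative examples

The first example shows the exponent $n$ for one fixed analytic nonlinearity.

**Example 1.** Let $N=1$, $P=-I$ and $B=\frac1{2n}\mathbf 1\mathbf 1^\top$, and take $\psi$ from (19) with gains satisfying (16). For $n=2$ and $h=1$ one may use $g=(9,1)^\top$ and $G=(73,593)^\top$. Let $T(R)$ be the least time after which $\|x(t)\|\le1$ for all delays and all $\|\varphi\|\le R$.

For large $R$, Lemma 2 with $r=R/2$ gives $T(R)\ge h(\lfloor R/(2\pi)\rfloor^n-1)$. Conversely, the solutions stay in $[-\kappa R,\kappa R]^n$, where $\psi_i'\ge-G_n\kappa R$. By Theorem 1, they enter the ball of radius $R/2$ for good within time $O(R^n)$. Summing over $R,R/2,R/4,\dots$, we conclude that $T(R)$ has exact order $R^n$ as $R\to\infty$. For constant delays the corresponding time is $O(\log R)$, by Remark 2.

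Exponential stability is also lost in a system already considered in the literature.

**Example 2.** Example 2 of [9] has

$$P_1=\begin{bmatrix}-2&0\\1&-4\end{bmatrix},\quad B_1=\begin{bmatrix}0&2\\0&2\end{bmatrix},\quad P_2=\begin{bmatrix}-2&0\\0&-2\end{bmatrix},\quad B_2=\begin{bmatrix}1&1\\1&0\end{bmatrix},$$

$$\psi_1(v)=2v+\frac{v\cos^2v}{1+\sin^2v},\qquad\psi_2(v)=v+ve^{-v^2}.$$

Assumption (A1) holds with $\zeta=(7,4)^\top$. By Remark 2 the system is GES over $\Sigma_+$ for constant delays, as stated in [9]. By Corollary 1 it is globally asymptotically stable for all delays. We show that, however small $h$ is, no exponential estimate holds uniformly in the delay.

Keep mode 2 active. Suppose that at time $s$ we have $x_1=r\in\pi\mathbb Z$ and $|x_2-\frac32r|\le r/4$, with $r$ large. Note that $\psi_1(r)=3r$, $\psi_1(r-\pi/2)=2r-\pi$, and $0\le\psi_2(v)-v\le1$ for $v\ge0$. With $d(t)=t-s$ on $[s,s+h)$,

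$$\dot x_1=-2\psi_1(x_1)+3r+\psi_2(x_2(s)),\qquad\dot x_2=-2\psi_2(x_2)+3r.$$

The first right side is positive at $r-\pi/2$ and negative at $r$, so $x_1$ stays in $[r-\pi/2,r]$. Also $|x_2(s+h)-\frac32r|\le e^{-2h}r/4+1$.

Then put $d=0$. As long as $x_1\in[r-\pi,r]$ and $|x_2-\frac32r|\le r/4$, we have $\dot x_1\le-r/5$ and $|\dot x_2|\le2r$. For $r\ge r_0(h)$, it follows that $x_1$ reaches $r-\pi$ while $x_2$ changes by at most $10\pi$. At that moment our supposition holds again, with $r-\pi$ in place of $r$.

Each decrease of $x_1$ by $\pi$ thus takes time at least $h$. The time needed to halve $x_1$ is therefore unbounded as $r\to\infty$.

## 6. Conclusion

For nonlinearities in a two-sided sector and bounded time-varying delays, the inequalities (2) guarantee global asymptotic stability. They give an exponential rate of order $1/\prod_i(1+L_i)$ when the slopes are bounded below by $-L_i$. This order is exact for positive systems with $B_k\gg0$ in wide sectors, and the reciprocal order for the ADT cannot be improved when $n\ge2$. The inequalities (5) remove the dependence on the slopes. They are necessary for absolute exponential stability of positive systems with one mode or with row-independent modes.

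We have not determined the exact order of the rate when (5) fails but the sector is not wide, or when the $B_k$ have zero entries. An exact slope-free criterion for general switched families also remains open.
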